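# A Short Proof of the Locality Gap for k-Median

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arya, Garg, Khandekar, Meyerson, Munagala and Pandit showed that local search for metric $k$-median, with up to $p$ facilities swapped at a time, has locality gap exactly $3+2/p$. Their upper bound and its simplification by Gupta and Tangwongsan both partition the two solutions into matching blocks. They then weight a family of swaps so that no facility is closed too often. We show that neither step is needed. Our swaps reuse the same cheapest facilities, and a single average pays for all of them. The argument covers every $p\ge 1$ at once. We also verify the matching lower bound, so the proof of the theorem is self-contained.

## 1. INTRODUCTION

The metric $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest chosen facilities. The $p$-swap heuristic exchanges up to $p$ open facilities for closed ones as long as this lowers the cost. Its *locality gap* is the supremum, over all instances, of the ratio between the cost of a local optimum and the optimum cost.

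Korupolu, Plaxton and Rajaraman [9] analyzed local search with more than $k$ facilities allowed. Arya et al. [1] removed the extra facilities and determined the gap to be $3+2/p$. Their proof reroutes clients through a permutation of each optimal cluster. Gupta and Tangwongsan [6] replaced the permutations by a map sending each optimal facility to its nearest open facility, a device that Kanungo et al. [8] had used for $k$-means. The proof in [6] is the simplest earlier one that we know. Better approximation ratios have since been obtained by other algorithms, for example in [3, 4, 10].

For general $p$, the proofs in [1] and [6] share the following construction. An iterative procedure splits both solutions into blocks of matching sizes. A block of size $q\le p$ is swapped whole, and a larger block contributes $q(q-1)$ single swaps of weight $1/(q-1)$ each. One then checks that every optimal facility enters with total weight 1 and every open facility leaves with total weight at most $1+1/p$. The construction reappears in later work such as [2].

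**Our Results:** We give a complete proof that the locality gap of the $p$-swap heuristic for metric $k$-median is $3+2/p$ for every $p\ge1$.

1. We prove the upper bound without the block construction, the weights, or any count of how often a facility is closed. Every test swap starts from the same solution, so different swaps do not compete for facilities. Whenever a swap needs room, it closes the cheapest *spare* facilities, those to which no optimal facility is mapped. The total charge for $t$ of these is at most $t$ times the average $\lambda$ over all spare facilities. This observation replaces the construction above.

2. We check the lower bound for every $p$ by one inequality for each component of an explicit instance. The instance is modelled on the tight examples of [1], and we claim no novelty for it.

Our one lemma, Lemma 3.1, is in substance the reassignment bound of [6], and we prove it in full. The new part, as far as we know, is the derivation of the theorem from it. That derivation has relatives elsewhere. A uniform price per facility underlies the Lagrangian method of Jain and Vazirani [7]. Li and Svensson [10] count a facility with $d$ others mapped to it as an item of size $d-1$ in a rounding scheme. Random choices of facilities to close appear within the more elaborate swap constructions of [3, 5].

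Section 2 fixes notation, Section 3 proves both bounds, and Section 4 concludes. We do not treat the results of [1] on facility location with opening costs.

## 2. NOTATION AND PRELIMINARIES

An instance consists of finite sets $F$ of facilities and $C$ of clients, an integer $1\le k\le|F|$, and nonnegative symmetric distances $c$ on $F\cup C$ that obey the triangle inequality. For nonempty $T\subseteq F$, put
$$\mathrm{cost}(T)=\sum_{j\in C}\min_{i\in T}c(j,i).$$

Throughout, $S$ is a locally optimal set of $k$ facilities and $S^*$ is an optimum solution. Opening more facilities never raises the cost, so we take $|S^*|=k$.

Assign every client $j$ to one nearest facility in each solution, at distances $s_j$ and $o_j$ respectively. For $A\subseteq S$ and $B\subseteq S^*$, let $N_S(A)$ and $N_{S^*}(B)$ be the sets of clients assigned to them. Define
$$\mathrm{loss}(A)=\sum_{j\in N_S(A)}2o_j,\qquad \mathrm{gain}(B)=\sum_{j\in N_{S^*}(B)}(s_j-o_j).$$
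We omit braces for singletons. Both functions are additive over disjoint sets, loss is nonnegative, and
$$\mathrm{loss}(S)=2\,\mathrm{cost}(S^*),\qquad \mathrm{gain}(S^*)=\mathrm{cost}(S)-\mathrm{cost}(S^*).\tag{1}$$

## 3. THE K-MEDIAN PROBLEM

### 3.1 Local search with multi-swaps

Fix an integer $p\ge1$. A swap $\langle A,B\rangle$, where $A\subseteq S$, $B\subseteq F\setminus S$ and $|A|=|B|\le p$, closes $A$ and opens $B$. Local optimality means that every swap satisfies
$$\mathrm{cost}\big((S\setminus A)\cup B\big)\ \ge\ \mathrm{cost}(S).\tag{2}$$

Inequality (2) remains true if $B$ meets $S$. To see this, add members of $S$ to $(S\setminus A)\cup B$ until it has size $k$. The cost does not rise, and the result is at most one swap away from $S$.

### 3.2 The analysis

For each $o\in S^*$, choose a facility $\eta(o)\in S$ nearest to $o$.

**Lemma 3.1.** *Let $A\subseteq S$ and $B\subseteq S^*$ satisfy $|A|=|B|\le p$ and $\eta^{-1}(A)\subseteq B$. Then $\mathrm{gain}(B)\le\mathrm{loss}(A)$.*

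*Proof.* Close $A$ and open $B$. Consider a client $j$ assigned to $s\in S$ and to $o\in S^*$. If $o\in B$, send $j$ to $o$, which changes its cost by $o_j-s_j$. If $o\notin B$ and $s\in A$, send $j$ to $\eta(o)$. This facility is still open because $\eta^{-1}(A)\subseteq B$, and
$$c(j,\eta(o))\le o_j+c(o,\eta(o))\le o_j+c(o,s)\le s_j+2o_j.$$
All other clients stay where they are. The total change is at most $\mathrm{loss}(A)-\mathrm{gain}(B)$, and it is nonnegative by (2). ∎

For $s\in S$, write $B_s=\eta^{-1}(s)$ and $d_s=|B_s|$. Call $s$ *spare* if $d_s=0$, and let $Z$ be the set of spare facilities. Since $\sum_{s\in S}d_s=k=|S|$,
$$\sum_{s\in S\setminus Z}(d_s-1)=|Z|.\tag{3}$$

Let $\lambda=\mathrm{loss}(Z)/|Z|$, with $\lambda=0$ if $Z$ is empty. For $0\le t\le|Z|$, let $Z_t$ consist of $t$ spare facilities of smallest loss, so that $\mathrm{loss}(Z_t)\le t\lambda$.

Now take any $s\in S\setminus Z$. By (3), there are at least $d_s-1$ spare facilities.

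1. If $d_s\le p$, apply the lemma to $\langle Z_{d_s-1}\cup\{s\},\,B_s\rangle$. This gives $\mathrm{gain}(B_s)\le\mathrm{loss}(s)+(d_s-1)\lambda$.

2. If $d_s>p$, apply the lemma to $\langle Z_1,\{o\}\rangle$ for each $o\in B_s$. This gives $\mathrm{gain}(B_s)\le d_s\lambda$, and $d_s\le(1+1/p)(d_s-1)$ because $d_s-1\ge p$.

In both cases,
$$\mathrm{gain}(B_s)\le\mathrm{loss}(s)+\Big(1+\frac1p\Big)(d_s-1)\lambda .$$
Sum this over $s\in S\setminus Z$. By (3) and $|Z|\lambda=\mathrm{loss}(Z)$,
$$\mathrm{gain}(S^*)\le\mathrm{loss}(S\setminus Z)+\Big(1+\frac1p\Big)\mathrm{loss}(Z)\le\Big(1+\frac1p\Big)\mathrm{loss}(S).$$
Substituting (1) completes the proof of the upper bound.

**Theorem 3.2.** *For every integer $p\ge1$, every local optimum $S$ of the $p$-swap heuristic for metric $k$-median satisfies*
$$\mathrm{cost}(S)\le(3+2/p)\,\mathrm{cost}(S^*).$$
*In particular, the factor for single swaps is 5.*

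The polynomial-time form of the result follows from the same lines. Let $0<\varepsilon<1$, and stop the search once no swap saves more than $\delta=\varepsilon\,\mathrm{cost}(S)/k$. Lemma 3.1 then holds with an extra $\delta$ on the right. We applied it at most $k$ times, so
$$(1-\varepsilon)\,\mathrm{cost}(S)\le(3+2/p)\,\mathrm{cost}(S^*).$$
Every accepted swap multiplies the cost by less than $1-\varepsilon/k$. For fixed $p$ and rational distances, the running time is therefore polynomial in the input size and $1/\varepsilon$.

### 3.3 Tight example

Fix $p\ge1$ and an integer $m\ge1$. Form a graph with the following $m+1$ components.

- The *core* has $p(m+1)$ left facilities and $p$ right facilities. For every pair of a left and a right facility, one client is joined to both by edges of length 1.
- Each of $m$ *stars* has a hub facility joined to $p+1$ leaf facilities by edges of length $2p$. One client is located at each leaf.

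Let $c$ be the shortest-path distance truncated at $4p$. In particular, points in different components are at distance $4p$.

Let $S$ consist of the left facilities and the hubs, and let $T$ consist of the right facilities and the leaves. Both sets have size $k=pm+p+m$, and
$$\mathrm{cost}(T)=p^2(m+1),\qquad \mathrm{cost}(S)=p^2(m+1)+2p(p+1)m.$$

**Claim 3.3.** *$S$ is a local optimum of the $p$-swap heuristic.*

*Proof.* Suppose a swap closes $u$ facilities and opens $v$ facilities in some component, so that $u,v\le p$. We show that the cost of that component's clients changes by at least $2p(u-v)$. These bounds sum to zero over the components, which proves the claim.

In the core, every client pays 1 before the swap and at least 1 after it. There are $u(p-v)$ clients with neither neighbour open, and they pay at least 3. The change is thus at least $2u(p-v)$, which is at least $2p(u-v)$ since $u\le p$.

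In a star, the $v$ clients at opened leaves save $2p$ each, and no other client saves anything. This settles the case $u=0$. If $u=1$, the hub is closed and at least one of the $p+1$ leaves remains closed. The cost of the client there rises from $2p$ to $4p$, so the change is at least $2p(1-v)$. ∎

The locality gap is therefore at least
$$\frac{\mathrm{cost}(S)}{\mathrm{cost}(T)}=1+\Big(2+\frac2p\Big)\frac{m}{m+1}$$
for every $m$. Letting $m$ grow and using Theorem 3.2, we recover the full theorem of Arya et al.

**Theorem 3.4.** *For every integer $p\ge1$, the locality gap of the $p$-swap heuristic for metric $k$-median is exactly $3+2/p$.*

## 4. CONCLUSIONS AND OPEN PROBLEMS

The bound $3+2/p$ follows from one reassignment inequality, the count (3), and the average $\lambda$. The same quantity governs the lower bound: with $T$ as the comparison solution, the example has $\lambda=2p$, which is the price per facility in Claim 3.3.

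Block constructions are considerably more involved when there are several budgets, as in red-blue median [5]. We do not know whether one average for each budget can replace them there.
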